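# The Price of Database-friendly Projections

Claude

*Autonomous unpublished manuscript*

Achlioptas showed that the Gaussian entries of a Johnson–Lindenstrauss projection can be replaced by entries from $\{-1,0,+1\}$ at no cost. We show that dimension-free sketches of this kind are peculiar to Euclidean geometry. An unconditional norm can be estimated from a bounded number of such measurements if and only if it is equivalent to a weighted Euclidean norm with a bounded number of distinct weights. For $\ell_p^d$ with $0<p<2$ we determine the number of measurements up to a constant factor, in terms of the accuracy, the confidence and the largest coefficient allowed. In particular, a constant-factor estimate of the $\ell_1$ norm takes $O(1)$ real measurements but $\Theta(\log d/\log\log d)$ database-friendly ones. For Euclidean norms we strengthen the known comparison of moments to a dimension-free comparison of tail probabilities.

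## 1. INTRODUCTION

Suppose that two long columns of numbers sit at different sites, and that all we may ask of a site is the sum of some of its entries. How many sums does it take to learn how far apart the columns are?

If distance is Euclidean, very few. Achlioptas [1] proved that the Gaussian entries of a random projection can be replaced, with the same bound on the dimension, by independent copies of either

$$r=\pm1\ \text{ with probabilities }\tfrac12,\tfrac12,\qquad\text{or}\qquad r=\sqrt3,\,0,\,-\sqrt3\ \text{ with probabilities }\tfrac16,\tfrac23,\tfrac16. \tag{1}$$

He framed the issue as the advantage an adversary gains once we commit to projecting onto lattice points. Here we measure that advantage for other norms.

A *sketch* for a norm $\|\cdot\|$ on $\mathbb R^d$ consists of a random $k\times d$ matrix $R$ and an arbitrary, possibly randomized, estimator $F$ that sees $R$ and $Rx$. It has *distortion* $D$ and *error* $\delta$ if for every $x\in\mathbb R^d$,

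$$\Pr\big[\,\|x\|\le F\le D\|x\|\,\big]\ge1-\delta .$$

We use the same definition for the quasi-norms $\ell_p$, $p<1$. An *$M$-sketch* is a sketch whose entries are integers of magnitude at most $M$. We call $1$-sketches *ternary*.

By [1], the Euclidean norm has ternary sketches with distortion $1+\epsilon$ and $O(\epsilon^{-2}\log(1/\delta))$ rows. With real entries, the same number of rows suffices for every $0<p<2$, by Indyk's method of stable projections.

LEMMA 1.1 ([9]; see also [12]). *Fix $0<p<2$. Let $S$ be an $m\times d$ matrix of independent symmetric $p$-stable variables, scaled so that $|S_{11}|$ has median $1$. There is $C=C(p)$ such that $\Pr[|S_{11}|>u]\le Cu^{-p}$ for all $u>0$, and the following holds for $0<\epsilon\le1/2$ and $m\ge C/\epsilon^2$. For every $x$, with probability at least $0.9$, the median magnitude of the coordinates of $Sx$ is $(1\pm\epsilon/8)\|x\|_p$.*

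It is natural to hope that stable entries, like Gaussian ones, can be traded for coin flips.

### 1.1. Our contribution

They cannot, and neither can the entries of any other dimension-free sketch for an unconditional norm that is far from Euclidean. A norm is *unconditional* if changing the signs of coordinates does not change its value. All $\ell_p$, Orlicz and Lorentz norms, and all mixed norms built from them, are unconditional.

THEOREM 1.1. *Suppose that an unconditional norm on $\mathbb R^d$ has an $M$-sketch with $k$ rows, distortion $D$ and error $1/10$. Then for all $x$,*

$$\frac{\min_i\|e_i\|}{8D\sqrt k}\,\|x\|_2\ \le\ \|x\|\ \le\ (2Mk)^{CD^4k}\max_i\|e_i\|\,\|x\|_2, \tag{2}$$

*where $C$ is an absolute constant.*

*Consequently, a family of unconditional norms has ternary sketches with bounded $k$ and $D$ if and only if its members are uniformly equivalent to norms $(\sum_i w_ix_i^2)^{1/2}$ with a bounded number of distinct weights $w_i$.*

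For $\ell_p$ we can say what the restriction costs.

THEOREM 1.2. *Fix $0<p<2$. Let $d$ be sufficiently large, let $M\ge1$, and let*

$$e^{-\sqrt{\log d}}\le\epsilon\le1/2,\qquad e^{-\log^2d}\le\delta\le1/10 .$$

*The least number of rows in an $M$-sketch for $\ell_p^d$ with distortion $1+\epsilon$ and error $\delta$ is*

$$\Theta\left(\frac{\log(1/\delta)}{\epsilon^2}\left(1+\frac{\log d}{\log(M\epsilon^{-1}\log d)}\right)\right).$$

*The implied constants depend only on $p$.*

Our third result shows how little is lost in the Euclidean case.

THEOREM 1.3. *There is an absolute constant $C$ with the following property. Let $r_1,\dots,r_n$ be independent with either distribution in (1), and let $g_1,\dots,g_n$ be independent standard Gaussians. For all vectors $v_1,\dots,v_n$ in a Euclidean space of any dimension, and all $t$,*

$$\Pr\Big[\big\|\textstyle\sum_i r_iv_i\big\|_2^2\ge t\Big]\le C\,\Pr\Big[\big\|\textstyle\sum_i g_iv_i\big\|_2^2\ge t\Big].$$

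Thus a projection built from (1) overestimates any nonnegatively weighted sum of squared distances, by any given amount, at most $C$ times as often as a Gaussian projection does.

**Aggregates.** A row that takes $q$ distinct real values is a combination of $q$ zero–one rows. So our lower bounds apply to every scheme that computes sums over groups of attributes chosen in advance, however the sums are weighted or processed afterwards.

**Precision against dimension.** For fixed $\epsilon$ and $\delta$, Theorem 1.2 says that $k\log(2Mk)$ must reach the order of $\log d$, and that this suffices. In particular, a bounded number of rows requires $M=d^{\Omega(1)}$. The case $p=1$ also shows that the factor $(2Mk)^{O(k)}$ in (2) is optimal.

**Scope.** The lower bounds concern linear, non-adaptive sketches chosen without seeing the input. We do not classify norms that are not unconditional. Nor do we determine the cost for polynomially small $\epsilon$.

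## 2. PREVIOUS WORK

Sign matrices were used to estimate the Euclidean norm by Alon, Matias and Szegedy [2]. For $p<2$, the entries of a stable matrix can be rounded to $O(\log d)$ bits [9, 12]. Giving each bit its own row yields a ternary sketch with $O(\epsilon^{-2}\log(1/\delta)\log d)$ rows. Sketches based on subsampling, starting with Indyk and Woodruff [10], are ternary as well and also spend rows on each of $\log d$ scales. Li [13] studied sparse stable projections, whose nonzero entries remain heavy-tailed. Theorem 1.2 shows that the factor $\log d$ can be reduced, but only slightly.

We know of no earlier lower bound for $0<p<2$ in which the number of rows grows with $d$. The space bounds of Kane, Nelson and Woodruff [12] do not give one, since a single sum may hold $\log d$ bits. The lifting theorem of Gribelyuk et al. [8] transfers lower bounds from real to integer sketches, so it cannot separate them. A related bound for a different kind of query is Bshouty's [6], on estimating the number of defectives by non-adaptive group tests.

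Two characterizations are close in spirit to Theorem 1.1. Johnson and Naor [11] proved that a space satisfying the linear Johnson–Lindenstrauss lemma is very nearly Euclidean, though not necessarily isomorphic to a Hilbert space. Andoni, Krauthgamer and Razenshteyn [4] proved that the norms with constant-size sketches, not necessarily linear, are those that embed into $\ell_{1-\epsilon}$. That class contains $\ell_1$.

For random signs, Pinelis [15] proved the inequality of Theorem 1.3 when the Gram matrix of the $v_i$ is a multiple of a projection. Chasapis, Liu and Tkocz [7] proved it for vectors in the plane. We follow them in comparing truncated powers. What we add is an estimate for Gaussian quadratic forms that does not depend on the dimension.

Three further ideas are borrowed. The left inequality in (2) hides a spike in noise, as in [5]. Woodruff and Yasuda [17] used pseudodeterminants and integrality to bound sums of online leverage scores. Their bound grows with the logarithm of the number of vectors, and the point of our Lemma 5.1 is to remove that dependence. Finally, our construction uses Lindström's coin-weighing matrices [14]; see also Alon and Vu [3] on ill-conditioned sign matrices.

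## 3. SOME INTUITION

Apply a single row to a random vector of Euclidean length about $1$, spread over $n$ coordinates. The variance of the result is the average square of $n$ sampled entries of the row. For a Cauchy row this average keeps growing with $n$, which is how the row senses the $\ell_1$ norm. For a ternary row it is typically zero until the sample meets a nonzero entry, and roughly constant from then on.

An adversary can exploit this. To a vector spread over $n$ coordinates she adds a sparser one, with larger $\ell_2$ norm but smaller $\ell_1$ norm. Dense rows now report mainly on the decoy, and very sparse rows see nothing. So a ternary row is useful at about one of the $\log d$ possible scales for $n$.

With $k$ rows, the estimator can form linear combinations whose entries have many different magnitudes. What limits it is arithmetic: a nonzero determinant formed from $k$ columns lies between $1$ and $(Mk)^k$ in magnitude. We will turn this into a total budget of $O(k\log(2Mk))$ for the information gathered over all scales. Coin-weighing matrices then show that the whole budget can be spent.

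## 4. PRELIMINARIES AND THE EUCLIDEAN CASE

### 4.1. Preliminaries

Logarithms are natural. The letters $c,C$ denote positive constants, which may depend on $p$ when $p$ is present. For a positive semidefinite matrix $A$, we write $A^+$ for its pseudoinverse and $\operatorname{pdet}A$ for the product of its nonzero eigenvalues, with $\operatorname{pdet}0=1$.

We need two facts about relative entropy. The first is the Bretagnolle–Huber inequality [16, Lemma 2.6]. If some test between $P$ and $Q$ has error probabilities summing to at most $a$, then

$$\mathrm{KL}(P\,\|\,Q)\ge\log\frac1{2a}. \tag{3}$$

The second is that for $0\preceq G\preceq A$ and $b\ge0$,

$$\mathrm{KL}\big(N(0,A+bG)\,\|\,N(0,A)\big)\le\frac{b^2}4\operatorname{tr}(GA^+). \tag{4}$$

Indeed, the eigenvalues $\lambda$ of $GA^+$ lie in $[0,1]$, and each contributes $\frac12(b\lambda-\log(1+b\lambda))\le b^2\lambda/4$.

### 4.2. The Euclidean case

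Theorem 1.3 rests on the following fact about Gaussian quadratic forms.

LEMMA 4.1. *Let $Y=\sum_i a_i(g_i^2-1)$ be a finite sum with $a_1\ge a_2\ge\dots\ge0$ and $\sum a_i^2=1$. The density of $Y$ is at least $c$ on $[0,1]$ and at most $C$ on $[-1/2,\infty)$, for absolute constants $c,C$.*

**Proof of Theorem 1.3.** Write $Q_r=\|\sum r_iv_i\|_2^2$ and $Q=\|\sum g_iv_i\|_2^2$. We may assume that some $v_i\ne0$. We first claim that for $f(y)=(y-s)_+^7$ and any real $s$,

$$\mathbf Ef(Q_r)\le\mathbf Ef(Q). \tag{5}$$

The distributions in (1) have $\ell=2$ and $\ell=3$ atoms respectively, and share their first $2\ell-1$ moments with the Gaussian. A function $\phi$ with $\phi^{(2\ell)}\ge0$ lies above the polynomial of degree at most $2\ell-1$ that matches $\phi$ and $\phi'$ at the atoms. Hence $\mathbf E\phi(r)\le\mathbf E\phi(g)$.

Take $\phi=f\circ q$ with $q(u)=\|a+uv\|_2^2$. Then $\phi^{(2\ell)}$ is a nonnegative combination of the terms $f^{(2\ell-j)}(q)\,(q')^{2\ell-2j}(q'')^j$, $0\le j\le\ell$, all of which are nonnegative. Replacing the $r_i$ by Gaussians one at a time gives (5).

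Now diagonalize, so that $Q$ is distributed as $\sum\lambda_ig_i^2$. If $t\le\mathbf EQ$, then $\Pr[Q\ge t]\ge c$ by Lemma 4.1 and we are done.

Otherwise, reweight the law of $Q$ by $e^{hQ}$. This replaces $\lambda_i$ by $\lambda_i/(1-2h\lambda_i)$, so some $h>0$ makes the mean equal to $t$. The reweighted law is that of $t+\sigma Y$, with $\sigma>0$ and $Y$ as in Lemma 4.1. Put $u=h\sigma$ and $Z=\mathbf Ee^{h(Q-t)}$. By (5),

$$\Pr[Q_r\ge t]\le\mathbf E\big(1+h(Q-t)\big)_+^7=Z\,\mathbf E\big[(1+uY)_+^7e^{-uY}\big]\le CZ\min(1,1/u).$$

For the last step, note that $(1+y)_+^7e^{-y}$ is bounded and integrable, and that for $u\ge2$ only $Y\ge-1/2$ contributes. On the other hand,

$$\Pr[Q\ge t]=Z\,\mathbf E\big[e^{-uY}\mathbf 1_{Y\ge0}\big]\ge cZ\int_0^1e^{-uy}\,dy\ge c'Z\min(1,1/u).\qquad\square$$

**Proof of Lemma 4.1.** It suffices to show that every sequence $Y_n$ of such variables has a subsequence along which both bounds hold uniformly. Pass to a subsequence on which each coefficient converges, and call the limits $a_i$. Since the $i$th coefficient is always at most $i^{-1/2}$, the central limit theorem shows that $Y_n$ converges in law to

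$$Y_\infty=\sum_i a_i(g_i^2-1)+bg_0,\qquad b^2=2\Big(1-\sum a_i^2\Big).$$

Either $b\ne0$ or $\sum a_i\ge1$, so the support of $Y_\infty$ contains $(-1,\infty)$.

Each $Y_n$ is a shifted sum of independent gamma variables. It is therefore self-decomposable, and hence unimodal by Yamazato's theorem [18]. For large $n$ the probabilities of $(-1,0)$ and $(1,2)$ are bounded away from zero. Unimodality then gives the lower bound on $[0,1]$.

For the upper bound there are three cases.

– If $a_2>0$, we use that $\alpha g_1^2+\beta g_2^2$ has density at most $1/(2\sqrt{\alpha\beta})$. Adding independent terms preserves this bound.

– If $a_2=0$ and $a_1<1$, then for large $n$ the coefficients of $Y_n$ after the first split into four groups, each with sum of squares at least some fixed $\eta>0$. The characteristic function of $Y_n$ has modulus at most $(1+4\eta u^2)^{-1}$, which is integrable.

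– If $a_1=1$, then $Y_\infty=g_1^2-1$. For large $n$, the interval $(-1,-0.8)$ is more likely than $(-0.8,-0.6)$. So the mode is at most $-0.6$, and the density on $[-1/2,\infty)$ is at most $10$. □

## 5. LOWER BOUNDS

Both of our main lower bounds use the following inputs. Fix a distribution $\mu$ on $\{1,\dots,d\}$, a number $\theta\in(0,1)$, and positive integers $n_1,\dots,n_L$. Draw indices $\iota_1,\iota_2,\dots$ from $\mu$ and standard Gaussians $g_1,g_2,\dots$, independently of each other and of the sketch. Cut the start of the sequence into consecutive blocks of lengths $n_1,\dots,n_L$, and set

$$y_j=\frac1{\sqrt{n_j}}\sum_{n\in\text{block }j}g_ne_{\iota_n},\qquad z_j(\sigma)=\sum_{i<j}\theta^{i/2}y_i+\sigma\theta^{j/2}y_j .$$

The blocks before the $j$th are the decoys. Let $c_n=Re_{\iota_n}$ be the sampled columns, and define

$$G_j=\frac{\theta^j}{n_j}\sum_{n\in\text{block }j}c_nc_n^T,\qquad A_j=G_1+\dots+G_j,\qquad I_j=\operatorname{tr}(G_jA_j^+). \tag{6}$$

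Given $R$ and the indices, $Rz_j(\sigma)$ is a centered Gaussian vector with covariance $A_j+(\sigma^2-1)G_j$. By (4), for $\sigma\ge1$ these conditional laws satisfy

$$\mathrm{KL}\big(Rz_j(\sigma)\,\|\,Rz_j(1)\big)\le\frac{(\sigma^2-1)^2}4\,I_j. \tag{7}$$

Averaging (7) bounds the relative entropy of the corresponding joint laws.

Clearly $0\le I_j\le k$. The next lemma, proved in Section 6, says that for integer matrices the sum over all scales is not much larger. It applies conditionally on $R$.

LEMMA 5.1. *Let $c_1,c_2,\dots$ be i.i.d. random vectors in $\{-M,\dots,M\}^k$. For every $L$ and all block lengths, the quantities in (6) satisfy*

$$\sum_{j=1}^L\mathbf EI_j\le k\log\frac{15M^2k^2}{1-\theta}.$$

**Proof of the lower bound in Theorem 1.2.** Let $\mu$ be uniform, and take

$$L=\lfloor\tfrac16\log_2d\rfloor,\qquad n_j=2^j\lceil d^{1/6}\rceil,\qquad\theta=2^{-(2-p)/(2p)}.$$

At most $4d^{1/3}$ indices are used, so with probability at least $1/2$ they are distinct. Fix any such outcome.

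The blocks now have disjoint supports. The mean of $\|\theta^{i/2}y_i\|_p^p$ is

$$w_i=\theta^{ip/2}n_i^{1-p/2}\,\mathbf E|g|^p,$$

which grows geometrically with ratio $2^{(2-p)/4}$. Thus $w_j\ge\kappa W_j$, where $W_j=\sum_{i\le j}w_i$ and $\kappa=1-2^{-(2-p)/4}$.

By Bernstein's inequality, every $\|\theta^{i/2}y_i\|_p^p$ is within a factor $1\pm\epsilon$ of its mean, except with probability $2L\exp(-c\epsilon^2d^{1/6})\le\delta$. Define $\sigma$ by $\sigma^p=1+12\epsilon/\kappa$. Outside the exceptional event,

$$\|z_j(1)\|_p^p\le(1+\epsilon)W_j,\qquad\|z_j(\sigma)\|_p^p\ge(1-\epsilon)(1+12\epsilon)W_j>(1+\epsilon)^3W_j .$$

Comparing $F^p$ with $(1+\epsilon)^3W_j$ therefore tells the two inputs apart, with each error probability at most $2\delta$. As $\sigma^2-1\le C\epsilon$, inequalities (3) and (7) show that the expectation of $I_j$ over $R$ is at least $c\epsilon^{-2}\log(1/(8\delta))$. Averaging over the indices, and using $\delta\le1/10$, we get

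$$\mathbf EI_j\ge c\,\epsilon^{-2}\log(1/\delta)\qquad\text{for every }j\le L.$$

Since $I_j\le k$, this gives $k\ge c\epsilon^{-2}\log(1/\delta)$. Summing over $j$ and applying Lemma 5.1 gives

$$k\log(2Mk)\ge c\,\epsilon^{-2}\log(1/\delta)\log d .$$

We may assume $k\le\epsilon^{-2}\log(1/\delta)\log d$, as otherwise there is nothing to prove. Then $k\le\epsilon^{-2}\log^3d$, so $\log(2Mk)\le C\log(M\epsilon^{-1}\log d)$, and the bound follows. □

**Proof of Theorem 1.1.** In proving (2) we may assume $\|x\|_2=1$.

*The right inequality.* Scale the norm so that $\max_i\|e_i\|=1$, and take $\mu(i)=x_i^2$. Let $y^{(n)}=n^{-1/2}\sum_{s\le n}g_se_{\iota_s}$ and $\varphi(n)=\mathbf E\|y^{(n)}\|$.

The triangle inequality gives $\varphi(1)\le1$ and $\varphi(2n)\le\sqrt2\,\varphi(n)$. Deleting the $s$th term changes $\|y^{(n)}\|$ by at most $|g_s|/\sqrt n$, so $\operatorname{Var}\|y^{(n)}\|\le1$ by the Efron–Stein inequality. By the central limit theorem, unconditionality and Jensen's inequality,

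$$\liminf_{n\to\infty}\varphi(n)\ge\mathbf E\Big\|\sum_i|g_i|\,x_ie_i\Big\|\ge\sqrt{2/\pi}\,\|x\|>\|x\|/2 .$$

We may assume $\|x\|\ge800$. Let $L\ge1$ be the largest integer with $100\cdot4^L\le\|x\|/2$. For $j\le L$, let $n_j$ be the least power of two with $\varphi(n_j)\ge100\cdot4^j$. Then $\varphi(n_j)\le142\cdot4^j$.

Take $\theta=1/4$, so that $\mathbf E\|z_j(1)\|\le284\cdot2^j$. By Markov's inequality, $\|z_j(1)\|\le6000\cdot2^j$ except with probability $0.05$. By Chebyshev's inequality, $\|y_j\|\ge50\cdot4^j$ except with probability $0.01$. If both hold and $\sigma=1+250D$, then

$$\|z_j(\sigma)\|\ge(\sigma-1)2^{-j}\|y_j\|-\|z_j(1)\|>6000D\cdot2^j .$$

So comparing $F$ with $6000D\cdot2^j$ is a test whose error probabilities sum to at most $0.31$. By (3) and (7), $\mathbf EI_j\ge c/D^4$. Lemma 5.1 now gives $L\le CD^4k\log(2Mk)$. Since $\|x\|<200\cdot4^{L+1}$, the inequality follows.

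*The left inequality.* Scale so that $\min_i\|e_i\|=1$, and discard the coordinates on which $x$ vanishes. Let $X=\operatorname{diag}(x)$, and let $\Pi$ be the orthogonal projection onto the row space of $RX$. As $\operatorname{tr}\Pi\le k$, some fixed $i$ has $\mathbf E\Pi_{ii}\le kx_i^2$. Put

$$s=\frac1{4\sqrt k},\qquad v=\frac s{x_i}\Pi e_i .$$

Then $RXv=sRe_i$ and $\mathbf E\|v\|_2\le1/4$.

Let $\xi$ have independent coordinates with density $\cos^2(\pi t/2)$ on $[-1,1]$, and let $\psi$ be the square root of its joint density. For fixed $v$, the total variation distance between $\xi$ and $\xi+v$ is at most

$$\|\psi-\psi(\cdot-v)\|_{L^2}\le\|v\cdot\nabla\psi\|_{L^2}=\frac\pi2\|v\|_2 .$$

Hence what the estimator sees on the inputs $X\xi$ and $X\xi+se_i$ differs by at most $\pi/8$ in total variation.

Unconditionality gives $\|X\xi\|\le\|x\|$. So $F\le D\|x\|$ with probability at least $0.9$ on the first input, and $F\ge s-\|x\|$ with probability at least $0.9$ on the second. Since $\pi/8<0.8$, these two ranges must meet. Thus $\|x\|\ge s/(D+1)\ge1/(8D\sqrt k)$.

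*The characterization.* Suppose that the norm has a ternary sketch. Choose a maximal set of coordinates whose norms $\|e_i\|$ pairwise differ by a factor greater than $D$, and let $N$ be its size. Once $R$ and the estimator's coins are fixed, $Re_i$ takes at most $3^k$ values, so the estimate is correct for at most $3^k$ of these coordinates. Hence $0.9N\le3^k$.

The coordinates thus split into $N$ classes, within each of which $\|e_i\|$ varies by a factor of at most $D^2$. Inequality (2) applies to each class. By unconditionality, $\|x\|$ lies between the maximum and the sum of the norms of the restrictions of $x$ to the classes. This gives equivalence to a weighted Euclidean norm with at most $N$ weights, with constants depending only on $k$ and $D$.

Conversely, for a norm with boundedly many weights, apply the sketch of [1] separately to each class of equal weights. □

## 6. DETERMINANT BOUNDS

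We will use the following inequality twice, first for whole blocks and then for single vectors.

LEMMA 6.1. *Let $0\preceq A\preceq A'$, and let $P$ be the orthogonal projection onto $\ker A$. Then*

$$\operatorname{tr}\big((A'-A)A'^+\big)\le\operatorname{rk}A'-\operatorname{rk}A+\log\frac{\operatorname{pdet}A'}{\operatorname{pdet}A\cdot\operatorname{pdet}(PA'P)}.$$

**Proof.** Work in the range of $A'$, split orthogonally as $E\oplus E'$ with $E$ the range of $A$. Let $B$ be the Schur complement of the $E'$ block of $A'$. Then $\operatorname{pdet}A'=\det B\cdot\operatorname{pdet}(PA'P)$, and the $E$ block of $A'^+$ is $B^{-1}$. Writing $A_E$ for the restriction of $A$ to $E$, the left side equals $\operatorname{rk}A'-\operatorname{tr}(A_EB^{-1})$. Now apply $\lambda\ge1+\log\lambda$ to the eigenvalues of $A_EB^{-1}$. □

**Proof of Lemma 5.1.** Call $c_n$ *new* if it is not in the span of its predecessors. Let $T_i$ be the position of the $i$th new vector, and let $\Delta_i$ be its distance from the span $E_{i-1}$ of its predecessors. Suppose that $\rho\le k$ new vectors fall in the $L$ blocks. For $i\le\rho$, let $j(i)$ be the block containing position $T_i$, and let $t_i$ be its position within that block. Thus $t_i\le\min(T_i,n_{j(i)})$.

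The product $\prod_{i\le\rho}\Delta_i^2$ is the Gram determinant of linearly independent integer vectors. Therefore

$$\prod_{i\le\rho}\Delta_i^2\ge1. \tag{8}$$

This is our only use of integrality.

Let $P_j$ be the projection onto $\ker A_{j-1}$, where $A_0=0$. Applying Lemma 6.1 to $A_{j-1}\preceq A_j$ and summing gives

$$\sum_jI_j\le\rho+\log\operatorname{pdet}A_L-\sum_j\log\operatorname{pdet}(P_jG_jP_j). \tag{9}$$

We first bound the subtracted terms from below. Condition on the blocks before the $j$th, and let $b_1,\dots,b_{n_j}$ be the images under $P_j$ of the vectors in block $j$. These are i.i.d. So, with $H_n=\sum_{s\le n}b_sb_s^T$, exchangeability gives

$$\mathbf E\,b_n^TH_n^+b_n=\frac1n\,\mathbf E\operatorname{tr}(H_nH_n^+)=\frac1n\,\mathbf E\operatorname{rk}H_n .$$

The rank of $H_n$ increases exactly at the positions $t_i$ with $j(i)=j$. Hence

$$\sum_{n\le n_j}\frac{\operatorname{rk}H_n}n\ge\sum_{i:\,j(i)=j}\log\frac{n_j}{t_i}.$$

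On the other hand, Lemma 6.1 applied to each pair $H_{n-1}\preceq H_n$ gives

$$\sum_{n\le n_j}b_n^TH_n^+b_n\le\log\operatorname{pdet}H_{n_j}+\sum_{i:\,j(i)=j}\big(1-\log\Delta_i^2\big).$$

Since $P_jG_jP_j=(\theta^j/n_j)H_{n_j}$, the last three displays combine to give

$$\mathbf E\log\operatorname{pdet}(P_jG_jP_j)\ge\mathbf E\sum_{i:\,j(i)=j}\Big(\log\frac{\theta^j\Delta_i^2}{t_i}-1\Big). \tag{10}$$

Observe that the block length has cancelled.

Next, let $u_1,\dots,u_\rho$ be the Gram–Schmidt orthonormalization of the new vectors. Hadamard's inequality gives $\operatorname{pdet}A_L\le\prod_iu_i^TA_Lu_i$. Together with (8), (9) and (10), this yields

$$\sum_j\mathbf EI_j\le2k+\mathbf E\sum_{i\le\rho}\log X_i,\qquad X_i=t_i\,\theta^{-j(i)}\,u_i^TA_Lu_i . \tag{11}$$

Only vectors outside $E_{i-1}$ contribute to $u_i^TA_Lu_i$, and each has squared length at most $M^2k$. The first of them is $c_{T_i}$, which has weight $\theta^{j(i)}/n_{j(i)}$ in $A_L$. All later vectors together have weight at most $\theta^{j(i)}/(1-\theta)$. Let $q_i$ be the probability that a fresh vector falls outside $E_{i-1}$. As $T_i$ is a stopping time, on the event $i\le\rho$ we have

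$$\mathbf E[X_i\mid c_1,\dots,c_{T_i}]\le M^2k\Big(1+\frac{q_iT_i}{1-\theta}\Big). \tag{12}$$

It remains to see that a direction which arrives late is also rare. The $q_i$ are nonincreasing. So, with $T_0=0$,

$$q_iT_i\le Y:=\sum_{l\le k:\ q_l>0}q_l\,(T_l-T_{l-1}).$$

In the infinite sequence, given the past, the waiting time $T_l-T_{l-1}$ is geometric with mean $1/q_l$. Hence $\mathbf EY\le k$. Using (12) and Jensen's inequality twice,

$$\mathbf E\sum_{i\le\rho}\log X_i\le k\,\mathbf E\log\Big(M^2k\Big(1+\frac Y{1-\theta}\Big)\Big)\le k\log\frac{2M^2k^2}{1-\theta}.$$

Substituting in (11) completes the proof, since $2e^2<15$. □

## 7. A MATCHING CONSTRUCTION

We will approximate a stable matrix $S$ by a product $NR$, where $R$ has small integer entries and $N$ is fixed. The estimator can apply $N$ after the sums have been computed. Two facts make the approximation cheap: a column of $S$ rarely has two large entries, and a large entry is needed only to small relative error.

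For $s\in\mathbb R^m$, let $s^*$ be the second largest magnitude among its coordinates.

LEMMA 7.1. *Fix an integer $K\ge1$. Let $d$ be large and $2\le m\le e^{3\sqrt{\log d}}$. For some*

$$k=O\Big(m\Big(1+\frac{\log d}{\log(Mm\log d)}\Big)\Big)$$

*there are a real $m\times k$ matrix $N$ and an odd map $\Phi:\mathbb R^m\to\{-M,\dots,M\}^k$ such that, whenever $\|s\|_\infty\le d^K$,*

$$\|N\Phi(s)-s\|_\infty\le m^{-K}\big(1+4\|s\|_\infty\big)+s^*\,\mathbf 1[s^*>m^K]. \tag{13}$$

**Proof of the upper bound in Theorem 1.2.** Take $m=\lceil C/\epsilon^2\rceil$ with $C$ large, $K=\lceil6/p\rceil$, and $S$ as in Lemma 1.1. Obtain $R$ by applying $\Phi$ to each column of $S$.

The probability that some entry of $S$ exceeds $d^K$ in magnitude is $O(md^{-5})$. Let $E$ be the matrix $NR-S$, with a column set to zero if the corresponding column of $S$ has such an entry. The columns of $E$ are independent and symmetric. By (13) and the tail bound in Lemma 1.1, for all $u>0$,

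$$\Pr[|E_{ri}|>u]\le C\,m^{1-pK}u^{-p}+C\,m^2\max(m^K,u/3)^{-2p}\le\eta u^{-p},\qquad\eta=Cm^{-4}.$$

Fix $x\ne0$ and $a>0$. Truncating each term at $a$ and applying Chebyshev's inequality,

$$\Pr[|(Ex)_r|>a]\le\sum_i\Pr[|x_iE_{ri}|>a]+\frac1{a^2}\sum_i\mathbf E\big[x_i^2E_{ri}^2\,\mathbf 1_{|x_iE_{ri}|\le a}\big]\le\Big(1+\frac2{2-p}\Big)\frac{\eta\|x\|_p^p}{a^p}.$$

Take $a=\|x\|_p/m$ and sum over the $m$ rows. Except with probability $O(1/m)$, every coordinate of $NRx$ is within $\|x\|_p/m$ of the corresponding coordinate of $Sx$.

By Lemma 1.1, the median magnitude of the coordinates of $NRx$ is therefore $(1\pm\epsilon/4)\|x\|_p$ with probability at least $0.8$. Dividing by $1-\epsilon/4$ gives distortion at most $1+\epsilon$. Taking the median of $O(\log(1/\delta))$ independent copies reduces the error to $\delta$. □

Lemma 7.1 relies on the following form of Lindström's construction [14]. For a vector $c$ indexed by the subsets of $\{1,\dots,t\}$, write

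$$\nu_V(c)=\sum_{U\subseteq V}(-1)^{|U|}c_U .$$

LEMMA 7.2. *For every $V\subseteq\{1,\dots,t\}$ and every integer $a$ with $|a|\le M2^{|V|}$, there is a vector $c$ with entries in $\{-M,\dots,M\}$ such that $\nu_V(c)=a$, and $\nu_{V'}(c)=0$ whenever $V'\not\subseteq V$.*

**Proof.** Choose integers $f(U)\in[-M,M]$, for $U\subseteq V$, with $\sum_U(-1)^{|U|}f(U)=a$. Set $c_U=f(U\cap V)$. If $V'$ has an element outside $V$, then toggling that element pairs off the terms of $\nu_{V'}(c)$ with opposite signs. □

**Proof of Lemma 7.1.** Put $\gamma=m^{-K}$ and $H=Mm\log d$. We always encode the magnitude of a coordinate and multiply the code by its sign, and we set $\Phi(s)=0$ if $\|s\|_\infty>d^K$. This makes $\Phi$ odd.

If $M\ge m\log d$, write each $\lfloor|s_r|/\gamma\rfloor$ in base $M+1$ and give each digit its own row. This uses $O(m(1+\log d/\log M))$ rows and has error at most $\gamma$, as required.

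So assume $M<m\log d$, and let $W=\lfloor4K\log d/\log H\rfloor+1$. Now $\log H=O(\sqrt{\log d})$, so $\log m=O(W)$. We must use $O(mW)$ rows.

*Small coordinates.* Those of magnitude at most $m^K$ are encoded digit by digit, as above. This takes $O(m\log m)=O(mW)$ rows and has error at most $\gamma$. Of the remaining coordinates we will encode only the largest, breaking ties by index. Dropping the others accounts for the last term of (13).

*The index sets.* Let $t$ be the least positive even integer with $2^{t-1}\ge m(W+t+1)$. Then $t=O(\log(mW))=O(W)$, and so $2^t=O(mW)$.

At least $2^{t-1}$ subsets of $\{1,\dots,t\}$ have size $t/2$ or more. Divide those of each size into groups of $m$, discarding the remainders. At least $W$ groups result. Ordering them by size, we get distinct sets $V(r,w)$, for $1\le r\le m$ and $0\le w<W$, with the property that

$$V(r',w')\subsetneq V(r,w)\ \Longrightarrow\ w'<w. \tag{14}$$

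Let $B=M2^{t/2}$ and $h=4K+3$. We have $B^2\ge MmW\ge H/\log H\ge\sqrt H$. Consequently $B^W>d^K$ and $B^{3-h}\le\gamma$.

*Encoding one digit.* We use $h$ further blocks of $2^t$ rows each, numbered $b=0,\dots,h-1$. The matrix $N$ maps the contents $c$ of block $b$ to the vector whose $r$th coordinate is

$$\sum_{w<W}B^{hw+b}\,\nu_{V(r,w)}(c),$$

and adds up the results from all the blocks.

To encode a digit $0\le a<B$ at position $hw+b$ of coordinate $r$, place in block $b$ the vector given by Lemma 7.2 for $V(r,w)$ and $a$. This is possible because $B\le M2^{|V(r,w)|}$. The output is $aB^{hw+b}e_r$ plus an error. By (14), only terms with $w'<w$ contribute to the error, and each $|\nu_{V'}(c)|$ is at most $M2^t\le B^2$. So every coordinate of the error has magnitude at most

$$2B^2B^{h(w-1)+b}\le\gamma B^{hw+b}. \tag{15}$$

*The largest coordinate.* Suppose that its magnitude is $u$, where $m^K<u\le d^K$. Write $\lfloor u\rfloor$ in base $B$ and keep its $h$ leading digits, or all of them if there are fewer. Their positions are less than $W$ and distinct modulo $h$, so each can be encoded in a block of its own.

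Taking the integer part costs at most $1\le\gamma u$. Discarding the lower digits costs at most $B^{1-h}u\le\gamma u$. The errors (15) sum to at most $2\gamma u$. This proves (13), and the number of additional rows is $h2^t=O(mW)$. □

We close with two observations.

• *The lower bound does not depend on real-valued data.* Fix $\epsilon$ and $\delta$, and suppose that a ternary sketch for $\ell_p^d$ with $k\le\log d/\log\log d$ rows is correct on integer vectors with entries of magnitude at most $d^C$. By Cramer's rule, every vector in $\ker R$ is within $\ell_1$ distance $b=d(k+1)k^k=d^{O(1)}$ of an integer vector in $\ker R$. Given $Rx$, choose any $x_0$ with $Rx_0=Rx$, and let $\xi$ be uniform on the integer vectors with entries of magnitude at most $100(b+d)$. For any $\Lambda$, the laws of $R(\lfloor\Lambda x_0\rfloor+\xi)$ and $R(\lfloor\Lambda x\rfloor+\xi)$ are within $1/100$ in total variation. Taking $\Lambda$ to be a large power of $d$, we can thus estimate $\|x\|_p$ for the inputs of Section 5, whose norms lie between $d^{-O(1)}$ and $d^{O(1)}$ with high probability. So for large enough $C$ we still have $k=\Omega(\log d/\log\log d)$.

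• *The gap for $\ell_1$ is within a factor $O(\log\log d)$ of the largest possible.* Let an unconditional norm with $\|e_i\|=1$ have a real sketch $A$ with $k$ rows, which we may take to be orthonormal. Round its entries to multiples of $d^{-5}$ to get $\tilde A$. Then $O(k\log d)$ ternary rows determine $\tilde Ax$ and, with probability $0.99$, a number $s\in[\|x\|_2,2\|x\|_2]$ independent of $A$. For standard Gaussian vectors $g\in\mathbb R^k$ and $g'\in\mathbb R^d$, the vector $\tilde Ax+sd^{-3}g$ is within $1/d$ in total variation of $A(x+sd^{-3}g')$. The perturbed input has norm $(1+o(1))\|x\|$ with high probability, so the original estimator still works. At constant accuracy and confidence, then, database-friendliness never costs such a norm more than a factor $O(\log d)$.

## REFERENCES

1. Dimitris Achlioptas, *Database-friendly random projections: Johnson–Lindenstrauss with binary coins*, J. Comput. System Sci. **66** (2003), 671–687.
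2. Noga Alon, Yossi Matias, and Mario Szegedy, *The space complexity of approximating the frequency moments*, J. Comput. System Sci. **58** (1999), 137–147.
3. Noga Alon and Van H. Vu, *Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs*, J. Combin. Theory Ser. A **79** (1997), 133–160.
4. Alexandr Andoni, Robert Krauthgamer, and Ilya Razenshteyn, *Sketching and embedding are equivalent for norms*, STOC 2015; arXiv:1411.2577.
5. Alexandr Andoni, Huy L. Nguyen, Yury Polyanskiy, and Yihong Wu, *Tight lower bound for linear sketches of moments*, ICALP 2013; arXiv:1306.6295.
6. Nader H. Bshouty, *Lower bound for non-adaptive estimation of the number of defective items*, ISAAC 2019.
7. Giorgos Chasapis, Ruoyuan Liu, and Tomasz Tkocz, *Rademacher–Gaussian tail comparison for complex coefficients and related problems*, Proc. Amer. Math. Soc. **150** (2022), 1339–1349.
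8. Elena Gribelyuk, Honghao Lin, David P. Woodruff, Huacheng Yu, and Samson Zhou, *Lifting linear sketches: optimal bounds and adversarial robustness*, STOC 2025; arXiv:2503.19629.
9. Piotr Indyk, *Stable distributions, pseudorandom generators, embeddings, and data stream computation*, J. ACM **53** (2006), 307–323.
10. Piotr Indyk and David P. Woodruff, *Optimal approximations of the frequency moments of data streams*, STOC 2005.
11. William B. Johnson and Assaf Naor, *The Johnson–Lindenstrauss lemma almost characterizes Hilbert space, but not quite*, Discrete Comput. Geom. **43** (2010), 542–553.
12. Daniel M. Kane, Jelani Nelson, and David P. Woodruff, *On the exact space complexity of sketching and streaming small norms*, SODA 2010.
13. Ping Li, *Very sparse stable random projections for dimension reduction in $\ell_\alpha$ $(0<\alpha\le2)$ norm*, KDD 2007.
14. Bernt Lindström, *On a combinatorial problem in number theory*, Canad. Math. Bull. **8** (1965), 477–490.
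15. Iosif Pinelis, *Extremal probabilistic problems and Hotelling's $T^2$ test under a symmetry condition*, Ann. Statist. **22** (1994), 357–368.
16. Alexandre B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, New York, 2009.
17. David P. Woodruff and Taisuke Yasuda, *High-dimensional geometric streaming in polynomial space*, FOCS 2022.
18. Makoto Yamazato, *Unimodality of infinitely divisible distribution functions of class L*, Ann. Probab. **6** (1978), 523–531.
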